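# QUANTITATIVE STABILITY IN STOCHASTIC PROGRAMMING: A SHORT PROOF VIA COMMON FEASIBLE POINTS

Claude

*Autonomous unpublished manuscript*

A short proof is given of the general stability theorem of Rachev and Römisch (2002). The theorem concerns stochastic programs with a nonempty bounded solution set and, if expectation constraints are present, a Lipschitz objective and constraints that are metrically regular at the solutions. For small perturbations in the minimal information metric, it bounds the change of the localized optimal value linearly and shows that the localized solution sets are nonempty and upper semicontinuous. The proof rests on one elementary fact about the unperturbed program and uses no result from parametric optimization. A single chain of inequalities yields both the theorem and the companion bound for solution sets in terms of the growth function.

*MSC subject classification.* Primary: 90C15, 90C31.

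*Key words.* Stochastic programming, quantitative stability, probability metrics, metric regularity.

## 1. Introduction.

Many decision problems with random data lead to a program whose objective and constraints are expectations:

$$\min\left\{\int_\Xi f_0(\xi,x)\,\mu(d\xi)\colon x\in X,\ \int_\Xi f_j(\xi,x)\,\mu(d\xi)\le 0,\ j=1,\dots,d\right\}. \tag{1}$$

The sets $X\subseteq\mathbb R^m$ and $\Xi\subseteq\mathbb R^s$ are nonempty and closed, and $\mu$ belongs to the set $\mathcal P(\Xi)$ of Borel probability measures on $\Xi$. Each $f_j\colon\Xi\times\mathbb R^m\to\overline{\mathbb R}$ is a normal integrand, so it is measurable in $\xi$ and lower semicontinuous in $x$. We write $v(\mu)$ for the optimal value of (1) and $S(\mu)$ for its solution set.

The main theorem of Rachev and Römisch (2002, Theorem 2.3) and its companion (their Theorem 2.4) estimate how localized versions of $v$ and $S$ change when $\mu$ is replaced by a nearby measure $\nu$. Their results on two-stage, chance-constrained and empirical models are derived from these two theorems. The obstacle in proving them is that a solution of either program may be infeasible for the other.

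EXAMPLE 1.1. Let $X=[0,1]$, $\Xi=[0,2]$, $d=1$, $f_0(\xi,x)=x$ and $f_1(\xi,x)=\xi-x$. Suppose that $\mu$ has mean $\frac12$ and $\nu$ has mean $b\in[0,1]$, and put $\varepsilon=|b-\frac12|$. The two programs have the solutions $\frac12$ and $b$. If these differ, the smaller one violates the constraint of the other program. The point $\frac12+\varepsilon$, however, is feasible for both programs and lies within $2\varepsilon$ of both solutions.

Our proof produces such common feasible points in general. The *first step* involves only $\mu$. It shows that a nearly optimal point which violates the constraints by at most a small amount $t$ can be moved a distance $O(t)$ so that it satisfies them with slack $t$. In the *second step*, $t$ is the distance between $\mu$ and $\nu$. We move a solution for $\mu$, then a solution for $\nu$, and compare objective values.

The original proof follows Klatte (1987) and uses the localization of Robinson (1987). It establishes continuity properties of the feasible set mapping, applies Berge's stability theory in the form given by Bank et al. (1982), and then makes two local inclusions uniform by a covering argument. Römisch (2003) surveys this approach. Later work on abstract parametric programs includes Klatte and Kummer (2015, 2022), and Tian and Royset (2025) obtain stability under weaker regularity by relaxing the perturbed program.

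The individual devices used below are known. Tightening the constraints by the distance between the measures is a step in the proof of Rachev and Römisch. Tightened and relaxed feasible sets are also used for sample average approximations, for example by Oliveira and Thompson (2017). Passing from pointwise to uniform constants along a convergent subsequence is standard; a recent instance is Camacho (2026, Theorem 1). The use of a growth function goes back to Attouch and Wets (1993) and Rockafellar and Wets (1997, Theorem 7.64). The contribution here is the reduction of both theorems to one statement about the unperturbed program, Proposition 2.1. It replaces both local inclusions, the covering argument and Berge's theorem.

Section 2 gives the definitions and proofs, followed by a comparison with the original argument. It ends with a small correction: for $d\ge1$, the nonemptiness asserted in the companion theorem needs $\nu$ to be close to $\mu$.

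## 2. Quantitative stability.

The setting is that of Rachev and Römisch (2002). Let $\mathcal U\subseteq\mathbb R^m$ be open and bounded, so that $K:=X\cap\operatorname{cl}\mathcal U$ is compact. Let $\mathcal P_{\mathcal F,\mathcal U}$ consist of all $\nu\in\mathcal P(\Xi)$ such that, for $j=0,\dots,d$ and all $r>0$,

$$\int_\Xi\inf_{x\in X,\ \|x\|\le r}f_j(\xi,x)\,\nu(d\xi)>-\infty
\qquad\text{and}\qquad
\sup_{x\in K}\int_\Xi f_j(\xi,x)\,\nu(d\xi)<\infty .$$

We fix $\mu\in\mathcal P_{\mathcal F,\mathcal U}$ and, for $\nu\in\mathcal P_{\mathcal F,\mathcal U}$ and $x\in X$, abbreviate

$$F_j^\nu(x):=\int_\Xi f_j(\xi,x)\,\nu(d\xi),\qquad F_j:=F_j^\mu .$$

The functions $F_j^\nu$ are finite on $K$. They are lower semicontinuous on $X$ by Fatou's lemma, because the first condition above supplies an integrable minorant along every convergent sequence in $X$. The *minimal information* pseudometric is

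$$d_{\mathcal F,\mathcal U}(\mu,\nu):=\max_{j=0,\dots,d}\ \sup_{x\in K}|F_j^\nu(x)-F_j(x)|. \tag{2}$$

The localized feasible set, optimal value and solution set are

$$\begin{aligned}
M_{\mathcal U}(\nu)&:=\{x\in K\colon F_j^\nu(x)\le0,\ j=1,\dots,d\},\\
v_{\mathcal U}(\nu)&:=\inf\{F_0^\nu(x)\colon x\in M_{\mathcal U}(\nu)\},\\
S_{\mathcal U}(\nu)&:=\{x\in M_{\mathcal U}(\nu)\colon F_0^\nu(x)=v_{\mathcal U}(\nu)\}.
\end{aligned}$$

If $\emptyset\ne S_{\mathcal U}(\nu)\subseteq\mathcal U$, then $S_{\mathcal U}(\nu)$ is called a *complete local minimizing (CLM) set* with respect to $\mathcal U$. The mapping $S_{\mathcal U}$ is *Berge upper semicontinuous* at $\mu$ if every open set containing $S_{\mathcal U}(\mu)$ contains $S_{\mathcal U}(\nu)$ whenever $d_{\mathcal F,\mathcal U}(\mu,\nu)$ is small enough.

For $y\in\mathbb R^d$, consider the closed set $M_y(\mu):=\{x\in X\colon F_j(x)\le y_j,\ j=1,\dots,d\}$. The assumptions are as follows.

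(i) $\emptyset\ne S(\mu)\subseteq\mathcal U$.

(ii) If $d\ge1$, then $F_0$ is Lipschitz continuous on $K$, say with constant $\ell$.

(iii) (*Metric regularity.*) If $d\ge1$, then for each $\bar x\in S(\mu)$ there are $a\ge0$ and $\gamma>0$ such that

$$\operatorname{dist}(x,M_y(\mu))\le a\max_{j=1,\dots,d}\max\{0,F_j(x)-y_j\}$$

for all $x\in X$ with $\|x-\bar x\|\le\gamma$ and all $y$ with $\max_j|y_j|\le\gamma$.

By (i) and lower semicontinuity, $S(\mu)=S_{\mathcal U}(\mu)$ and this set is compact.

PROPOSITION 2.1. *Assume* (i)–(iii), *and let $\mathcal O\supseteq S(\mu)$ be open. There are $c\ge0$ and $\rho>0$ with the following property. If $x\in K$ and $t\in[0,\rho]$ satisfy*

$$F_0(x)\le v(\mu)+\rho,\qquad F_j(x)\le t\quad(j=1,\dots,d), \tag{3}$$

*then $x\in\mathcal O$, and there is a point $z\in K$ with*

$$\|z-x\|\le ct,\qquad F_0(z)\le F_0(x)+ct,\qquad F_j(z)\le-t\quad(j=1,\dots,d). \tag{4}$$

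PROOF. Otherwise, for each $n\in\mathbb N$, some pair $(x_n,t_n)$ violates the property with $c=n$ and $\rho=1/n$. Along a subsequence, $x_n\to\bar x\in K$. Lower semicontinuity and (3) give $F_0(\bar x)\le v(\mu)$ and $F_j(\bar x)\le0$ for $j\ge1$. Hence $\bar x\in S(\mu)$, and so $x_n\in\mathcal O$ for large $n$. If $d=0$, then $z=x_n$ satisfies (4), a contradiction.

If $d\ge1$, apply (iii) at $\bar x$ with $y=(-t_n,\dots,-t_n)$. For large $n$, a point $z_n$ of $M_y(\mu)$ nearest to $x_n$ satisfies

$$\|z_n-x_n\|\le2at_n,\qquad F_j(z_n)\le-t_n\quad(j=1,\dots,d).$$

Since $z_n\to\bar x\in\mathcal U$, eventually $z_n\in K$, and then (ii) gives $F_0(z_n)\le F_0(x_n)+2a\ell t_n$. Thus $z_n$ satisfies (4) with $c=n$ for large $n$, again a contradiction. □

The main theorem follows by using the proposition twice.

THEOREM 2.2 (Rachev and Römisch 2002, Theorem 2.3). *Let $\mathcal U$ be open and bounded, let $\mu\in\mathcal P_{\mathcal F,\mathcal U}$, and assume* (i)–(iii). *Then $S_{\mathcal U}$ is Berge upper semicontinuous at $\mu$. There are $L>0$ and $\delta>0$ such that, for every $\nu\in\mathcal P_{\mathcal F,\mathcal U}$ with $d_{\mathcal F,\mathcal U}(\mu,\nu)<\delta$, the set $S_{\mathcal U}(\nu)$ is a CLM set with respect to $\mathcal U$ and*

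$$|v(\mu)-v_{\mathcal U}(\nu)|\le L\,d_{\mathcal F,\mathcal U}(\mu,\nu). \tag{5}$$

*If $d=0$, then* (5) *holds with $L=1$ for every $\nu\in\mathcal P_{\mathcal F,\mathcal U}$.*

PROOF. Given an open set $\mathcal O\supseteq S(\mu)$, take $c$ and $\rho$ from Proposition 2.1. Put $L:=c+1$ and $\delta:=\rho/(L+1)$, and suppose that $t:=d_{\mathcal F,\mathcal U}(\mu,\nu)<\delta$.

A point $x_*\in S(\mu)$ satisfies (3). The corresponding point $z_*$ from (4) lies in $M_{\mathcal U}(\nu)$ by (2). The lower semicontinuous function $F_0^\nu$ therefore attains its minimum on the nonempty compact set $M_{\mathcal U}(\nu)$. Thus $S_{\mathcal U}(\nu)\ne\emptyset$ and

$$v_{\mathcal U}(\nu)\le F_0(z_*)+t\le v(\mu)+Lt. \tag{6}$$

Every $x\in S_{\mathcal U}(\nu)$ satisfies (3) as well, since (2) and (6) give $F_j(x)\le t$ for $j\ge1$ and $F_0(x)\le v_{\mathcal U}(\nu)+t\le v(\mu)+\rho$. Hence $x\in\mathcal O$. The corresponding point $z$ from (4) lies in $M_{\mathcal U}(\mu)$, so

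$$v(\mu)\le F_0(z)\le F_0(x)+ct\le v_{\mathcal U}(\nu)+Lt\le v(\mu)+2Lt. \tag{7}$$

This chain contains (5). We have also shown that $\emptyset\ne S_{\mathcal U}(\nu)\subseteq\mathcal O$. As $\mathcal O$ was arbitrary, $S_{\mathcal U}$ is upper semicontinuous at $\mu$. The choice $\mathcal O=\mathcal U$ gives the CLM property and fixes $L$ and $\delta$.

If $d=0$, then (4) holds with $z=x$ and $c=0$ for all $x\in K$ and $t\ge0$. In that case $S_{\mathcal U}(\nu)\neq\emptyset$, and (6) and (7) hold with $L=1$, for every $\nu\in\mathcal P_{\mathcal F,\mathcal U}$. □

The chain (7) also bounds the distance from perturbed solutions to $S(\mu)$. For $\tau,\eta\ge0$, and with $\inf\emptyset=+\infty$, define the *growth function* and its associated modulus by

$$\begin{gathered}
\psi_\mu(\tau):=\inf\{F_0(x)-v(\mu)\colon x\in M_{\mathcal U}(\mu),\ \operatorname{dist}(x,S(\mu))\ge\tau\},\\
\psi_\mu^{-1}(\eta):=\sup\{\tau\ge0\colon\psi_\mu(\tau)\le\eta\},\qquad
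\Psi_\mu(\eta):=\eta+\psi_\mu^{-1}(2\eta).
\end{gathered}$$

The function $\Psi_\mu$ is nondecreasing, and $\Psi_\mu(\eta)\ge\eta$ because $\psi_\mu(0)=0$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$.

THEOREM 2.3 (cf. Rachev and Römisch 2002, Theorem 2.4). *Under the assumptions of Theorem* 2.2, *there is $\widehat L\ge1$ such that*

$$S_{\mathcal U}(\nu)\subseteq S(\mu)+\Psi_\mu\big(\widehat L\,d_{\mathcal F,\mathcal U}(\mu,\nu)\big)\mathbb B\qquad\text{for all }\nu\in\mathcal P_{\mathcal F,\mathcal U}. \tag{8}$$

*If $d=0$, one may take $\widehat L=1$. The set $S_{\mathcal U}(\nu)$ is nonempty if $d=0$ or $d_{\mathcal F,\mathcal U}(\mu,\nu)<\delta$.*

PROOF. Nonemptiness was shown above. Let $x\in S_{\mathcal U}(\nu)$ and $t:=d_{\mathcal F,\mathcal U}(\mu,\nu)$. If $t<\delta$ or $d=0$, the point $z$ in (7) satisfies $\psi_\mu(\operatorname{dist}(z,S(\mu)))\le F_0(z)-v(\mu)\le2Lt$. Consequently,

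$$\operatorname{dist}(x,S(\mu))\le\|x-z\|+\operatorname{dist}(z,S(\mu))\le ct+\psi_\mu^{-1}(2Lt)\le\Psi_\mu(Lt).$$

If $t\ge\delta$, then $\operatorname{dist}(x,S(\mu))\le\operatorname{diam}K\le\Psi_\mu(t\delta^{-1}\operatorname{diam}K)$. Since $S(\mu)$ is compact, (8) follows with $\widehat L:=\max\{L,\delta^{-1}\operatorname{diam}K\}$ in general, and with $\widehat L:=L=1$ if $d=0$. □

We close with two remarks on the argument and the announced correction.

REMARK 2.4. The proof of the main theorem in Rachev and Römisch (2002) passes through the following steps before objective values are compared for $d\ge1$:

(a) joint lower semicontinuity of the expectations in $(x,\nu)$, and closedness of the graph of $M_{\mathcal U}$;

(b) a local inclusion of $M_{\mathcal U}(\mu)$ in an enlargement of $M_{\mathcal U}(\nu)$, from one use of metric regularity;

(c) upper semicontinuity of $S_{\mathcal U}$, from Theorem 4.2.1 of Bank et al. (1982);

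(d) the reverse local inclusion, from a second use of metric regularity;

(e) a covering argument from Klatte (1987), which makes both inclusions uniform near $S(\mu)$.

Here, the proof of Proposition 2.1 takes the place of (a)–(e). It extracts one subsequence and invokes metric regularity once. Two features allow this. First, the passage from violation $t$ to slack $t$ serves both directions of the comparison. Second, the upper bound (6) is proved first, which places the perturbed solutions in the level set (3) of the unperturbed program. Upper semicontinuity is then a by-product rather than a prerequisite. Apart from elementary compactness in $\mathbb R^m$, the only result used is Fatou's lemma.

REMARK 2.5. Suppose that $d\ge1$ and that one constant $a$ works in (iii) at all points of $S(\mu)$. The proof of Proposition 2.1 then goes through with the fixed value $c=2a\max\{1,\ell\}$, giving $L=1+2a\max\{1,\ell\}$. The original proof produces the smaller value $1+a\ell$. The theorem itself prescribes a value of $L$ only for $d=0$, where both proofs give $L=1$.

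EXAMPLE 2.6 (EXAMPLE 1.1 CONTINUED). As printed, Theorem 2.4 of Rachev and Römisch (2002) asserts, along with (8), that $S_{\mathcal U}(\nu)\ne\emptyset$ for every $\nu\in\mathcal P_{\mathcal F,\mathcal U}$. This can fail for $d\ge1$. In Example 1.1 take $\mathcal U=(-1,2)$. Then $\mathcal P_{\mathcal F,\mathcal U}=\mathcal P(\Xi)$, and (i) and (ii) hold. For $|y|\le\frac12$ we have $M_y(\mu)=[\frac12-y,1]$, so

$$\operatorname{dist}(x,M_y(\mu))=\max\{0,F_1(x)-y\}\qquad(x\in X),$$

and (iii) holds with $a=1$. If $\nu$ is the unit mass at $2$, the constraint becomes $x\ge2$, and $M_{\mathcal U}(\nu)=\emptyset$. Hence the smallness condition for nonemptiness in Theorem 2.3 cannot be dropped. Every other assertion of the two original theorems has been proved above as stated there.
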